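\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\newcommand{\oopd}{\texttt{OOPD}}
\newcommand{\oopdv}{\texttt{OOPD-V}}
\newcommand{\refine}{\texttt{Refine}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}}

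\title{Instance-Optimal Regret in Linear Bandits with Offline Data\\ at Every Horizon via Priced Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in a stochastic linear bandit with $K$ arms when offline data are available, and ask for optimality on each instance and at each horizon $T$. The natural benchmark is the Graves--Lai program: the cheapest allocation of pulls that, together with the offline data, separates the best arm from the rest. Even without offline data, existing guarantees reach this benchmark only after a burn-in that the benchmark does not control. We remove this burn-in up to logarithmic factors. For every action set, offline design, parameter and horizon, one efficient algorithm has regret within a universal constant of the program at separation level $O(\log T\log KT)$, plus a dimension-free term that is unavoidable in general. Without offline data, in dimension $d\ge2$ and with mean rewards in $[0,1]$, that term disappears and the regret is at most
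\[
\min\Big\{O\big(c(\theta)\log T\log KT\big),\ \ (1+\eta)\,c(\theta)\log T+O_\eta\big(c(\theta)\log^4(K/\dmin)\big)\Big\},
\]
where $c(\theta)$ is the Graves--Lai constant, $\dmin$ is the smallest gap and $\eta>0$ is a parameter. Thus the remainder is itself proportional to $c(\theta)$. We prove corresponding finite-time lower bounds, which hold even for algorithms tailored to the instance. The key step treats part of the optimal allocation as if it were offline data and replaces the rest by an extended D-optimal design.
\end{abstract}

\section{Introduction}

For multi-armed bandits, \citet{lai1985} determined the optimal regret on each instance as the horizon $T$ grows. \citet{auer2002} then gave a bound of the same order that holds at every horizon. For linear bandits only the first half of this theory is available. The optimal regret grows like $c(\theta)\log T$, where $c(\theta)$ is the value of an allocation problem \citep{graves1997,lattimore2017}. The known finite-time versions carry remainders that are polynomial in the dimension $d$ and in the inverse of the smallest gap $\dmin$, or that involve further instance-dependent constants. Since $c(\theta)$ can stay bounded while $\dmin\to0$, these remainders can dominate until $T$ is exponentially large.

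The difficulty is more serious when the learner also holds offline data. A fixed dataset does not change the limit $c(\theta)$, so its value can only be seen at finite horizons. Recent work has therefore studied the worst case over $\theta$. \citet{vijayan2026} obtain regret $\tilde O(\sqrt{\deff T}+d^2)$ for finitely many arms, where the effective dimension $\deff$ depends on the offline Gram matrix. \citet{chandak2026} improve the dependence on large action sets. These bounds improve on the online rate when some directions have about as many offline samples as the whole online phase could give them. On a particular instance, far fewer samples can remove most of the regret. This leads to two questions:
\begin{center}
\emph{How much exploration does an offline dataset leave to be done on a given instance?\\
Can one algorithm pay only that much, on every instance and at every horizon?}
\end{center}

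\textbf{Current work}: We analyze the Offline-Online Priced Design (\oopd) algorithm. In a phase with accuracy $\epsilon$, it prices each arm at its estimated gap plus $\epsilon$ and buys the cheapest design that improves the gap estimates. This principle is due to \citet{wagenmaker2021}. Our contribution is to compare its cost with the Graves--Lai program.

The comparison is not automatic. The optimal allocation may take much of its information from arms whose gaps are far below $\epsilon$. Those pulls are almost free for someone who knows $\theta$, but the learner must budget $\epsilon$ for each of them. We show that they can be replaced at a comparable cost.

\textbf{Contributions}:
\begin{itemize}
\item We bound the regret of \oopd\ by a constant times the cost of \emph{any} allocation that separates the arms at level $O(\log T\log KT)$, plus a dimension-free term in the square root of its length (Theorem~\ref{thm:main}). The bound holds for every offline design and every horizon. It implies the rate $\tilde O(\sqrt{\deff T})$ with no additive $d^2$.
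\item We prove finite-time lower bounds in terms of the same program (Theorem~\ref{thm:lower}). Given $O(\log KT)$ times more offline data, \oopd\ is within a factor $O(\log KT)$ of the regret that any algorithm can certify on any instance, up to an additive $\tilde O(\sqrt T)$. The additive term vanishes if the data cover the best arm, or if there are no data, $d\ge2$ and the means are nonnegative (Corollary~\ref{cor:comp}).
\item A variant, \oopdv, keeps these regret bounds and attains the exact Graves--Lai constant (Theorem~\ref{thm:sharp}). In the purely online problem with $d\ge2$ and means in $[0,1]$, its remainder is $c(\theta)$ times a polylogarithm (Corollary~\ref{cor:online}). To our knowledge, no earlier algorithm was known to have regret $c(\theta)\cdot\mathrm{polylog}(K,T,1/\dmin)$ at all horizons.
\end{itemize}
The proofs address three technical issues.

(a) \emph{Replacing nearly free pulls.} Every arm in the allocation must itself be separated from the best arm. This forces arms with small gaps to be the main source of information in only a few directions. Deleting them leaves a hole of low rank. We regard the remaining pulls as offline data and fill the hole with the extended D-optimal design of \citet{vijayan2026}. The offline viewpoint is thus used even for the purely online result.

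(b) \emph{Pulls of the best arm.} These cost nothing in the program and may be very numerous. They contribute only one dimension to the hole, which gives the square-root term.

(c) \emph{Integrality.} Rounding every coordinate of a design upward costs its support size. The separation constraints make the leverage of a single pull small, so unbiased rounding can be used instead.

\textbf{Organization of the paper.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:oopd} presents \oopd\ with its upper and lower bounds. Section~\ref{sec:sharp} obtains the exact constant. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Instance-Optimal Regret in Online Linear Bandits.}
\citet{lattimore2017} attain $c(\theta)$ asymptotically by estimating the gaps, playing the optimal allocation, and falling back on a safe policy if a test fails. Section~\ref{sec:sharp} follows this outline. Other asymptotically optimal methods include those of \citet{combes2017}, \citet{tirinzoni2020} and \citet{kirschner2021}. The last two also have finite-time guarantees, with remainders not controlled by $c(\theta)$. \citet{lee2021} obtain $O(c(\theta)\log^2T)$ plus a term involving another instance-dependent constant. \citet{wagenmaker2023} develop a non-asymptotic theory for general model classes. They show that finding the optimal allocation can be much harder than playing it, and their remainder for linear bandits is polynomial in $d$ and $1/\dmin$.

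\paragraph{Experimental Design for Bandits.}
The closest algorithm is RegretMED \citep{wagenmaker2021}, whose regret is bounded through Gaussian widths and $1/\dmin$. Our routine \refine\ is essentially RegretMED with a union bound, offline data and a different rounding. For best-arm identification, \citet{fiez2019} match the instance-dependent lower bound up to logarithms. In that problem all pulls have the same price, so issue (a) does not arise.

\paragraph{Incorporating Offline Data into Bandits.}
Gap-dependent regret bounds are known for unstructured arms \citep{shivaswamy2012,cheung2024,prevost2026}. For linear bandits, \citet{vijayan2026} and \citet{chandak2026} prove matching minimax bounds in particular coverage regimes. We take the log-determinant argument from the former and the Gaussian splitting of the data from the latter.

\paragraph{Lower Bounds and Certificates.}
Our lower bounds use standard changes of measure \citep{lattimore2020}. The benchmark at a fixed $\theta$ resembles the constrained decision-estimation coefficient of \citet{foster2023}, whose regret bounds take a supremum over reference models. Algorithms that report a bound on their own suboptimality are studied by \citet{dann2019}.

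\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The learner knows a set $\A\subset\mathbb R^d$ of $K\ge2$ arms that spans $\mathbb R^d$, and a horizon $T\ge3$. Pulling $a$ returns $\ip{a,\theta}$ plus independent $\mathcal N(0,1)$ noise. Fix an optimal arm $a^*$ and write $x_a=a-a^*$ and $\Delta_a=\ip{a^*-a,\theta}$. Let $\dmin=\min_{a\ne a^*}\Delta_a$ and $\dmax=\max_a\Delta_a$.

\begin{assumption}
The parameter lies in $\Theta=\{\theta:\dmax\le1\}$.
\end{assumption}

\begin{assumption}
The offline observations $(a_s,y_s)$ follow the same reward model and come from a fixed design. Their Gram matrix $V=\sum_sa_sa_s^\top$ is arbitrary and may be singular or zero.
\end{assumption}

The statistic $z=\sum_sa_sy_s\sim\mathcal N(V\theta,V)$ is sufficient, so we identify the data with $z$ and allow any $V\succeq0$. If an algorithm pulls $A_1,\dots,A_T$, its pseudo-regret is $\hat R_\theta=\sum_t\Delta_{A_t}$ and its regret is $\R_\theta=\E_\theta\hat R_\theta$.

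\medskip\noindent\textbf{Notation:} An \emph{allocation} is a vector $N\in[0,\infty)^\A$. Its length is $|N|=\sum_aN_a$ and its Gram matrix is $V_N=\sum_aN_aaa^\top$. Its cost at prices $p$ is $\ip{N,p}=\sum_aN_ap_a$. The vector $\Delta+\epsilon$ has entries $\Delta_a+\epsilon$, and $\delta_b$ is one pull of $b$. We write $\|u\|_M^2=u^\top Mu$. The letter $C$ denotes universal constants whose value may change between occurrences.

\medskip\noindent\textbf{Optimal Allocation Background:}
\begin{definition}
For $\Lambda>0$ and $\epsilon\ge0$, an allocation $N$ is \emph{$(\Lambda,\epsilon)$-separating} for $\theta$ and $V$ if
\begin{equation}\label{eq:sep}
\Lambda\,x_ax_a^\top\preceq(\Delta_a+\epsilon)^2\,(V+V_N)\qquad\text{for all }a\in\A .
\end{equation}
\end{definition}
In words, least squares on the offline data and $N$ estimates each gap with standard deviation at most $(\Delta_a+\epsilon)/\sqrt\Lambda$. The tolerance $\epsilon$ lets us ignore gaps that are too small to matter within $T$ rounds. When $a^*$ is unique, the \emph{Graves--Lai constant} is
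\[
c(\theta)=\inf\{\ip{N,\Delta}:N\text{ is $(2,0)$-separating for $\theta$ and }V=0\}.
\]
Without offline data, every consistent policy satisfies $\liminf_T\R_\theta/\log T\ge c(\theta)$ \citep{lattimore2017}.

\section{Offline-Online Priced Design (\oopd)}\label{sec:oopd}

The algorithm is built from \emph{design steps}. A step takes an anchor arm $b$, prices $p\in(0,2]^\A$ with $p_b=\min_ap_a$, a level $\beta$, a share $s\in(0,1]$ of the offline data and a slack $\rho\in(0,1/2]$.

\medskip\noindent\textbf{Offline Data Allocation:} Given shares $s_i$ that sum to one, draw independent $\xi_i\sim\mathcal N(0,s_iV)$ and put $z_i=s_iz+\xi_i-s_i\sum_j\xi_j$. Computing covariances shows that the $z_i\sim\mathcal N(s_iV\theta,s_iV)$ are independent. Each step uses its own $z_i$.

\medskip\noindent\textbf{Online Exploration Policy:} The step solves the semidefinite program
\begin{equation}\label{eq:plan}
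v=\min\big\{\ip{N,p}\ :\ N\ge0,\ \ \beta\,(a-b)(a-b)^\top\preceq p_a^2\,(sV+V_N)\ \text{ for all }a\big\}.
\end{equation}

\noindent\textbf{Online Arm Pulls:} Let $N$ be a minimizer, $n_0=18\rho^{-2}\log(4K/\rho)$ and $\bar N=N+n_0\delta_b$. Round the coordinates of $\bar N$ independently to adjacent integers, preserving their means. Repeat until the result $n$ satisfies
\begin{equation}\label{eq:round}
sV+V_n\succeq(1-\rho)(sV+V_{\bar N}),\qquad \ip{n,p}\le(1+\rho)(v+n_0p_b).
\end{equation}
Pull each arm $n_a$ times. Return $\hat\theta=(sV+V_n)^{-1}(z_i+\sum_tA_ty_t)$, where the sum runs over the pulls of this step.

\begin{algorithm}[ht]
\caption{$\refine(L,\delta,\eta,s)$, for $0<\eta\le1/2$}
\begin{algorithmic}[1]
\STATE $\beta\gets256\eta^{-2}\log(2KL/\delta)$; \ $\epsilon_l\gets2^{-l}$; \ $g^0\gets0$; \ $b_0\gets$ any arm.
\FOR{$l=0,\dots,L-1$}
\STATE $p^l\gets g^l+\epsilon_l$. Let $v_l$ be the value of \eqref{eq:plan} with anchor $b_l$, prices $p^l$, level $\beta$ and share $s/L$.
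\STATE \textbf{if} $v_l>T\epsilon_l$ \textbf{then return} $(l,b_l,g^l)$.
\STATE Carry out the step with slack $1/2$, obtaining $\hat\theta$.
\STATE $b_{l+1}\gets\arg\max_a\ip{a,\hat\theta}$; \ $g^{l+1}_a\gets\min\{1,\ip{b_{l+1}-a,\hat\theta}\}$ for all $a$.
\ENDFOR
\STATE \textbf{return} $(L,b_L,g^L)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The algorithm:} \oopd\ runs $\refine(\lceil\log_2T\rceil,1/T,1/2,1)$ and then plays the returned arm. It halts whenever round $T$ is completed. It also reports a number $U$: twice the total price of the pulls made in \refine, plus $T\epsilon_l$ if \refine\ returned the index $l$. With the $\beta$ and $L$ of this call, define
\[
\Lambda_T=64\beta L\asymp\log T\,\log(KT).
\]

\subsection{Properties and correctness of \oopd}

\begin{lemma}\label{lem:step}
A design step with $\beta\ge n_0$ has the following properties.
\begin{enumerate}
\item[(i)] $v\le2K\beta/\min_{a\ne b}p_a$.
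\item[(ii)] Each rounding attempt succeeds with probability at least $\rho/4$.
\item[(iii)] Given the earlier steps and $n$, the error $\ip{a-b,\hat\theta-\theta}$ is centered Gaussian with variance at most $p_a^2/((1-\rho)\beta)$.
\end{enumerate}
\end{lemma}

In \refine\ we have $n_0=72\log(8K)\le\beta$, so the lemma applies.

\begin{lemma}\label{lem:clean}
With probability at least $1-\delta$, every $g^l$ with $l\ge1$ computed by \refine\ satisfies
\begin{equation}\label{eq:acc}
|g^l_a-\Delta_a|\le\eta(\Delta_a+\epsilon_l)\qquad\text{for all }a.
\end{equation}
On this \emph{clean} event, every computed $g^l$, including $g^0$, satisfies
\begin{equation}\label{eq:price}
\tfrac12(\Delta+\epsilon_l)\le g^l+\epsilon_l\le2(\Delta+\epsilon_l).
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{app:step} and~\ref{app:clean}.

\subsection{Regret bound for \oopd}

We start with a form of the extended Kiefer--Wolfowitz bound of \citet{vijayan2026} that measures the missing information by its rank. For $P=0$ it is the theorem of \citet{kiefer1960}, up to a factor of two.

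\begin{lemma}[Filling a hole of rank $k$]\label{lem:hole}
Let $P,R\succeq0$ with $\mathrm{rank}\,R\le k$. Suppose that finitely many vectors $y_j$ satisfy $y_jy_j^\top\preceq P+R$. Then there are weights $w_j\ge0$ with $\sum_jw_j\le2k$ such that $y_jy_j^\top\preceq2P+\sum_iw_iy_iy_i^\top$ for all $j$.
\end{lemma}

The next theorem is the central step. It says that a learner who knows the gaps only coarsely can still afford to separate the arms at that coarse accuracy.

\begin{theorem}[Repricing]\label{thm:reprice}
Let $N$ be $(\Lambda,\epsilon)$-separating. For every positive $\epsilon'\ge\epsilon$ there is a $(\Lambda/4,\epsilon')$-separating allocation $N'$ with
\[
\ip{N',\Delta+\epsilon'}\le8\ip{N,\Delta+\epsilon}+\min\{2\Lambda/\epsilon',\ \epsilon'|N|\}.
\]
\end{theorem}

\begin{theorem}[Regret Bound]\label{thm:main}
For $\theta\in\Theta$ define
\[
\Phi_T(\theta)=\inf\Big\{\ip{N,\Delta+\epsilon}+T\epsilon+\sqrt{|N|\log K}\ :\ \epsilon\ge0,\ N\text{ is $(\Lambda_T,\epsilon)$-separating}\Big\}+\log K .
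\]
With probability at least $1-1/T$, \oopd\ satisfies $\hat R_\theta\le U\le C\,\Phi_T(\theta)$. In particular, $\R_\theta(\oopd)\le C\,\Phi_T(\theta)$.
\end{theorem}

These three results are proved in Appendices~\ref{app:hole}--\ref{app:main}. Neither $d$ nor $\dmin$ appears in the bound.

\medskip\noindent\textbf{Comparison with the worst-case bound:} Let $r=\max_a\|a\|_2$. In our notation, the effective dimension of \citet{vijayan2026} is
\[
\deff=\min\Big\{\sum_{i=1}^d\frac1{1+\lambda_i(V)/(Tr^2)},\ \ T\max_a\|a\|_{V^{-1}}^2\Big\},
\]
where the second entry is infinite if $V$ is singular.

\begin{corollary}\label{cor:deff}
For all $\theta\in\Theta$, $\ \Phi_T(\theta)\le C\sqrt{\deff T\log T\log(KT)}+\log K$.
\end{corollary}

The proof is in Appendix~\ref{app:deff}. Relative to their bound, this loses a factor $\sqrt{\log T}$ and removes the term $d^2$.

On particular instances the improvement is much larger. Take the arms $e_1,\dots,e_d$ and $(1-\gamma)e_1+2\gamma e_i$ for $i\ge2$, with $\theta=e_1$ and $0<\gamma<1$. This is a version of an example of \citet{lattimore2017}. Condition \eqref{eq:sep} holds with $\epsilon=0$ as soon as $V+V_N\succeq5\Lambda I$. Suppose the data consist of $\lceil5\Lambda_T\rceil$ samples of all but $k\ge1$ of the coordinate arms. Then the regret of \oopd\ is $O(k\log T\log KT)$, uniformly in $\gamma$. By contrast, $\dmin=\gamma$ can be arbitrarily small, and $\deff\ge d/2$ once $T\ge\lceil5\Lambda_T\rceil$.

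\begin{remark}[The square-root term is needed]
Let $\A=\{1,-1\}$, $V=0$, $\theta=\pm\gamma/2$ and $T\ge\gamma^{-2}\ge1$. Pulling the best arm $4\Lambda/\gamma^2$ times is $(\Lambda,0)$-separating and costs nothing. The two instances are at divergence at most $1/2$ during the first $\lfloor\gamma^{-2}\rfloor$ rounds. Hence every algorithm has regret $\Omega(1/\gamma)=\Omega(\sqrt{|N|/\Lambda})$ on one of them.
\end{remark}

In two important cases the square-root term is dominated by the cost, because the allocation can be shortened.

\begin{lemma}[Shortening]\label{lem:short}
Let $N$ be $(\Lambda,\epsilon)$-separating and put $W=\ip{N,\Delta+\epsilon}$. In each case below there is an allocation $N'$ with $\ip{N',\Delta}\le\ip{N,\Delta}$ and the stated properties.
\begin{enumerate}
\item[(i)] Suppose $V=0$, $d\ge2$, $\theta\ne0$ and all mean rewards are nonnegative, and fix $\rho\in(0,1/2]$. Then $N'$ is $(\frac{1-\rho}{1+\rho}\Lambda,\epsilon)$-separating and $|N'|\le\frac5\rho\min\{|N|,W^2/(\rho\Lambda)\}$. Moreover, $\sum_aN_a(\Delta_a+\epsilon)^2\ge(d-1)\Lambda$.
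\item[(ii)] Suppose $|N|\,a^*a^{*\top}\preceq V$. Then $N'$ is $(\Lambda/6,\epsilon)$-separating and $|N'|\le\min\{|N|,4W^2/\Lambda\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:short}.

\subsection{Lower bounds on every instance}

An algorithm that always plays $a^*$ has no regret at $\theta$, so a lower bound at $\theta$ must require something on other instances. We consider two requirements. The first is a worst-case guarantee. For the second, call an algorithm \emph{certified} if it ends by reporting $U\ge0$ such that $\Pp_{\theta'}(\hat R_{\theta'}>U)\le1/T$ for all $\theta'\in\Theta$. By Theorem~\ref{thm:main}, \oopd\ is certified. Under either requirement the algorithm may be designed with a particular $\theta$ in mind.

\begin{theorem}\label{thm:lower}
Let $\dmax\le1/4$. Let $N$ be the vector of expected pull counts of an algorithm under $\theta$, so that $|N|=T$ and $\R_\theta=\ip{N,\Delta}$.
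\begin{enumerate}
\item[(i)] Suppose $\R_{\theta'}\le B$ for all $\theta'\in\Theta$, and $T\dmin>8B$. Then $N$ is $\big(\frac12\log\frac{T\dmin}{8B},0\big)$-separating.
\item[(ii)] Suppose the algorithm is certified, $T\ge32$, and $u:=\E_\theta U+1\le T/16$. Then for $\epsilon=4u/T$ the allocation $N$ is $\big(\frac12\log\frac T{16},\epsilon\big)$-separating, and $\ip{N,\Delta+\epsilon}\le5u$.
\end{enumerate}
\end{theorem}

For $V=0$, part (i) gives $\R_\theta\ge\frac14c(\theta)\log\frac{T\dmin}{8B}$. Part (ii) needs no lower bound on the gaps, and it yields the following comparison.

\begin{corollary}[Instance optimality]\label{cor:comp}
Let $T\ge32$ and $\lambda=12\Lambda_T/\log(T/16)=O(\log KT)$. Consider any certified algorithm that has offline data with Gram matrix $V/\lambda$, and let $U$ be its report. For every $\theta$ with $\dmax\le1/4$, \oopd\ with Gram matrix $V$ satisfies
\[
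\R_\theta(\oopd)\le C\log(KT)\big(\E_\theta U+1+\sqrt T\big).
\]
The term $\sqrt T$ can be deleted if $\lambda T\,a^*a^{*\top}\preceq V$. It can also be deleted if $V=0$, $d\ge2$ and all mean rewards are nonnegative.
\end{corollary}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:comp}.

\section{Improving the leading constant in regret}\label{sec:sharp}

\oopd\ pays for high confidence in every phase. The variant \oopdv\ learns the gaps at low confidence and pays for high confidence once. It has a parameter $\eta\in(0,\eta_0]$, where $\eta_0\le1/80$ is a sufficiently small universal constant. Put $L_0=\lfloor\eta^2\sqrt{\log T}\rfloor$ and $H=2^{L_0}$. If $H<K\log T$, the algorithm goes directly to Stage 3.
\begin{enumerate}
\item \textbf{Pilot.} Run $\refine(L_0,H^{-5},\eta,\eta)$, obtaining $(l,b,g)$. If $l<L_0$ or $\min_{a\ne b}g_a<2/H$, go to Stage 3.
\item \textbf{Verification.} Carry out one design step with anchor $b$, prices $p=g+H^{-3}$, the unused share $1-\eta$, slack $\eta$ and level
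\[
\beta_2=\frac{2\log T}{(1-4\eta)^2(1-\eta)} .
\]
If $\ip{b-a,\hat\theta}\ge(1-4\eta)p_a$ for all $a\ne b$, play $b$ until the end. Otherwise go to Stage 3.
\item \textbf{Fallback.} Start \oopd\ afresh, with all the offline data and with horizon parameter $T$, and follow it for the remaining rounds.
\end{enumerate}

\begin{theorem}[\oopdv\ Regret Bound]\label{thm:sharp}
There are universal constants $C$ and $C_1$ such that the following hold for all $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] $\R_\theta(\oopdv)\le C\,\Phi_T(\theta)$.
\item[(ii)] Suppose $\dmin>0$ and $\log T\ge C_1\eta^{-4}\log^2\frac K{\eta\dmin}$. Then every $\big(2(1+20\eta)\log T,0\big)$-separating allocation $N$ satisfies
\[
\R_\theta(\oopdv)\le(1+C\eta)\ip{N,\Delta}+C\sqrt{|N|}+C\log K .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The purely online problem]\label{cor:online}
Suppose $V=0$, $d\ge2$, all mean rewards lie in $[0,1]$ and the best arm is unique. Then for every $T\ge3$,
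\[
\R_\theta(\oopdv)\le c(\theta)\cdot\min\Big\{C\log T\log(KT),\ \ (1+C\eta)\log T+C\eta^{-8}\log^4\frac K{\eta\dmin}\Big\}.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:B}. With $\eta=\min\{\eta_0,(\log T)^{-1/9}\}$, the corollary gives $\limsup_T\R_\theta/\log T\le c(\theta)$. By Corollary~\ref{cor:deff}, the same algorithm has worst-case regret $\tilde O(\sqrt{dT})$.

\section{Conclusion and Future Work}

In a linear bandit, learning how to explore costs little more than the optimal exploration itself. As a result, one allocation problem describes the regret at every horizon and with any offline design, up to logarithmic factors and a dimension-free term. The reason is that nearly free pulls dominate the information in only a few directions, which an extended D-optimal design can cover.

\textbf{Future Work.} The universal constants are large, and we make no claim about practical performance. The comparison in Corollary~\ref{cor:comp} loses a logarithmic factor in the amount of offline data. We show that the square-root term is necessary in general, but not that it is necessary on every instance where it appears. Our analysis also uses Gaussian noise, a known horizon and a fixed offline design. It would be interesting to find a repricing theorem for contextual problems, where the optimal arms span many directions.

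\appendix

\section{Proof of results in Section~\ref{sec:oopd}}

In the upper bounds we let every design step run to completion, even past round $T$. This can only increase $\hat R_\theta$ and $U$. We twice use the following form of Bessel's inequality. If $xx^\top\preceq\sigma^2M$ and $u_1,\dots,u_m$ are orthonormal for the form $M$, then
\begin{equation}\label{eq:bessel}
\sum_i\ip{x,u_i}^2=\max\big\{\ip{x,u}^2:u\in\mathrm{span}(u_i),\ \|u\|_M\le1\big\}\le\sigma^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}.}\label{app:step}

(i) Take $N_a=2\beta/p_a^2$ for $a\ne b$ and $N_b=\max_{a\ne b}N_a$. This is feasible because $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$. Since $p_b$ is the smallest price, each arm costs at most $2\beta/\min_{a\ne b}p_a$.

(ii) Let $M=sV+V_{\bar N}$. For every arm $a$ and vector $u$,
\[
|\ip{a,u}|\le|\ip{a-b,u}|+|\ip{b,u}|\le\big(2\beta^{-1/2}+n_0^{-1/2}\big)\|u\|_M\le3n_0^{-1/2}\|u\|_M .
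\]
The arms span $\mathbb R^d$, so $M\succ0$ and $\|a\|^2_{M^{-1}}\le9/n_0$.

The matrix Chernoff bound \citep{tropp2012} states that independent $d\times d$ matrices $0\preceq X_i\preceq\kappa I$ with $\sum_i\E X_i=I$ satisfy $\Pp(\lambda_{\min}(\sum_iX_i)\le1-\rho)\le de^{-\rho^2/(2\kappa)}$. Apply it to $M^{-1/2}(sV+V_n)M^{-1/2}$ with $\kappa=9/n_0$, cutting the deterministic part into small summands. The first condition in \eqref{eq:round} fails with probability at most $d\rho/(4K)\le\rho/4$. By Markov's inequality, the second holds with probability at least $\rho/(1+\rho)\ge\rho/2$.

(iii) The share $z_i$ and the new noise are independent of the earlier steps and of $n$. Hence $\hat\theta$ is conditionally $\mathcal N(\theta,(sV+V_n)^{-1})$. Now use \eqref{eq:plan} and \eqref{eq:round}. \qed

\subsection{Proof of Lemma~\ref{lem:clean}.}\label{app:clean}

In phase $l$ let $e_a=\ip{a-b_l,\hat\theta-\theta}$. By Lemma~\ref{lem:step}(iii), the conditional probability that $|e_a|>\eta p^l_a/8$ is at most $2e^{-\eta^2\beta/256}=\delta/(KL)$. With probability at least $1-\delta$ this happens for no arm and no phase. Assume so.

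Inequality \eqref{eq:price} holds for $l=0$ because $0\le\Delta_a\le1$. If it holds for $l$, then $|e_a|\le\eta(\Delta_a+\epsilon_l)/4$. We have
\[
\ip{b_{l+1}-a,\hat\theta}=\Delta_a-e_a+\max_{a'}(e_{a'}-\Delta_{a'}).
\]
The maximum is at most $\eta\epsilon_l/4$. Taking $a'=a^*$ shows that it is at least $-\eta\epsilon_l/4$. Clipping at $1$ does not increase the error, so
\[
|g_a^{l+1}-\Delta_a|\le\tfrac\eta4(\Delta_a+2\epsilon_l)\le\eta(\Delta_a+\epsilon_{l+1}).
\]
This is \eqref{eq:acc} for $l+1$. It implies \eqref{eq:price} for $l+1$ since $\eta\le1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:hole}.}\label{app:hole}

We may assume $P\succ0$. Otherwise replace $P$ by $P+\alpha I$ and let $\alpha\downarrow0$, using the compactness of $\{w\ge0:|w|\le2k\}$.

Put $Y(w)=\sum_jw_jy_jy_j^\top$. The function $\log\det(2P+Y(w))-|w|$ tends to $-\infty$ as $|w|\to\infty$, so it has a maximizer $w\ge0$. Write $Y=Y(w)$ and $G=2P+Y$. The optimality conditions give $\|y_j\|^2_{G^{-1}}\le1$, with equality when $w_j>0$. Thus $y_jy_j^\top\preceq G$ for all $j$, and $|w|=\tr(G^{-1}Y)$.

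It remains to bound $|w|$. Since $G+2R\succeq2(P+R)\succeq2y_jy_j^\top$, we have $\tr((G+2R)^{-1}Y)\le|w|/2$. The matrix
\[
D=G^{-1}-(G+2R)^{-1}=2G^{-1}R\,(G+2R)^{-1}
\]
has rank at most $k$ and satisfies $0\preceq D\preceq G^{-1}$. Hence $\tr(DY)\le\tr(DG)\le k$. Adding the two bounds gives $|w|\le|w|/2+k$. \qed

\subsection{Proof of Theorem~\ref{thm:reprice}.}

We first translate Lemma~\ref{lem:hole} into pulls.

\begin{lemma}\label{lem:repair}
Let $\epsilon'>0$ and $q=\Delta+\epsilon'$. Let $P=V+V_{N^0}$ for an allocation $N^0$, and let $R\succeq0$ have rank at most $k$. Suppose $\Lambda x_ax_a^\top\preceq q_a^2(2P+R)$ for all $a$. Then there is an allocation $N^1$ with $\ip{N^1,q}\le2k\Lambda/\epsilon'$ such that $N^0+N^1$ is $(\Lambda/4,\epsilon')$-separating.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hole} to $2P$, $R$ and $y_a=\sqrt\Lambda\,x_a/q_a$. Since $x_bx_b^\top\preceq2bb^\top+2a^*a^{*\top}$, we obtain $w$ with $|w|\le2k$ and
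\[
\frac{\Lambda}{4q_a^2}\,x_ax_a^\top\preceq P+\sum_b\frac{w_b\Lambda}{2q_b^2}\big(bb^\top+a^*a^{*\top}\big)\qquad\text{for all }a.
\]
Take $N^1=\sum_b\frac{w_b\Lambda}{2q_b^2}(\delta_b+\delta_{a^*})$. As $q_{a^*}=\epsilon'\le q_b$, its cost is at most $\sum_bw_b\Lambda/q_b\le2k\Lambda/\epsilon'$.
\end{proof}

We now prove the theorem. The choice $N'=N$ costs $\ip{N,\Delta}+\epsilon'|N|$, which gives one branch of the minimum. The other branch takes three steps.

\step{Step 1: Delete the cheap arms.}
Let $S=\{b:\Delta_b\le\epsilon'\}$, and let $N^0$ be $N$ with its entries in $S$ set to zero. Put
\[
P=V+V_{N^0},\qquad Q=\sum_{b\in S}N_bbb^\top,\qquad M=P+Q=V+V_N .
\]
Let $R$ be the positive part of $Q-P$ and let $k$ be its rank. Then $M\preceq2P+R$. Since $\epsilon'\ge\epsilon$, the hypothesis of Lemma~\ref{lem:repair} holds.

\step{Step 2: The hole has low rank.}
Every nonzero $u$ in the range of $R$ satisfies $u^\top Qu>u^\top Pu$, and hence $u^\top Qu>\frac12u^\top Mu>0$. The intersection of this range with $(a^*)^\perp$ has dimension at least $k-1$. Take an $M$-orthonormal basis $(u_i)$ of the intersection. Then $\ip{b,u_i}=\ip{x_b,u_i}$ for every arm $b$. By \eqref{eq:bessel} and the separation constraints \eqref{eq:sep} \emph{of the cheap arms themselves},
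\[
\frac{k-1}2\le\sum_iu_i^\top Qu_i=\sum_{b\in S}N_b\sum_i\ip{x_b,u_i}^2\le\sum_{b\in S}N_b\frac{(\Delta_b+\epsilon)^2}\Lambda\le\frac{2\epsilon'}\Lambda\sum_{b\in S}N_b(\Delta_b+\epsilon).
\]

\step{Step 3: Fill the hole.}
Let $N^1$ be given by Lemma~\ref{lem:repair} and put $N'=N^0+N^1$. By Step 2,
\[
\ip{N^1,\Delta+\epsilon'}\le\frac{2k\Lambda}{\epsilon'}\le\frac{2\Lambda}{\epsilon'}+8\sum_{b\in S}N_b(\Delta_b+\epsilon).
\]
Also $\ip{N^0,\Delta+\epsilon'}\le2\sum_{b\notin S}N_b\Delta_b$. Adding the two bounds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}.}\label{app:main}

The following lemma is also used in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:cost}
Consider $\refine(L,\delta,\eta,s)$ on its clean event. Let $Z=\sum_l\min\{v_l,T\epsilon_l\}$, summed over all $l$ for which $v_l$ is computed. If $N$ is $(\Lambda,\epsilon)$-separating with $\Lambda\ge64\beta L/s$, then
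\[
Z\le C\,\frac{\beta L}\Lambda\ip{N,\Delta+\epsilon}+C\beta\sqrt{|N|/\Lambda}+2T\epsilon .
\]
The pseudo-regret of the pulls made is at most twice their total price, and twice their total price is at most $3Z+C\log K$.
\end{lemma}

\begin{proof}
Phases with $\epsilon_l<\epsilon$ contribute at most $2T\epsilon$ to $Z$. Fix a phase with $\epsilon_l\ge\epsilon$, and put $q=\Delta+\epsilon_l$ and $b=b_l$. Let $N'$ be given by Theorem~\ref{thm:reprice} with $\epsilon'=\epsilon_l$. Multiplying its separation constraints by $\alpha=64\beta/\Lambda\le s/L$ gives
\[
16\beta\,x_ax_a^\top\preceq q_a^2M',\qquad M'=(s/L)V+V_{\alpha N'} .
\]
By \eqref{eq:price}, $q_a+q_b\le2p_a^l+2p_b^l\le4p_a^l$. Since $a-b=x_a-x_b$, it follows that $\sqrt\beta\,|\ip{a-b,u}|\le p_a^l\|u\|_{M'}$ for all $u$. So $\alpha N'$ is feasible for \eqref{eq:plan}, and
\[
v_l\le2\alpha\ip{N',q}\le16\alpha\ip{N,\Delta+\epsilon}+2\alpha\min\{2\Lambda/\epsilon_l,\ \epsilon_l|N|\}.
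\]
The minimum decays geometrically on both sides of its peak, so its sum over $l$ is at most $4\sqrt{2\Lambda|N|}$. This proves the bound on $Z$.

For the last claim, \eqref{eq:price} gives $\Delta_a\le2p_a^l$. A phase that is carried out has $v_l\le T\epsilon_l$. By \eqref{eq:round}, the total price of its pulls is at most $\frac32(v_l+n_0\epsilon_l)$. Finally, $\sum_ln_0\epsilon_l\le144\log(8K)$.
\end{proof}

Now consider \oopd\ on the clean event, which has probability at least $1-1/T$. If \refine\ returns the index $l$, then \eqref{eq:price} and $g^l_{b_l}=0$ give $\Delta_{b_l}\le\epsilon_l$. Together with Lemma~\ref{lem:cost}, this shows $\hat R_\theta\le U$.

If $l<L$, then $T\epsilon_l=\min\{v_l,T\epsilon_l\}\le Z$. If $l=L$, then $T\epsilon_l\le1$. Hence $U\le4Z+C\log K$. Apply Lemma~\ref{lem:cost} with $\Lambda=\Lambda_T=64\beta L$, and note that $\beta^2/\Lambda_T=\beta/(64L)\le C\log K$. This gives $U\le C\Phi_T(\theta)$. Off the clean event $\hat R_\theta\le T$, which adds at most $1$ to the regret. \qed

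\subsection{Proof of Corollary~\ref{cor:deff}.}\label{app:deff}

If $\deff$ equals the second entry in its definition, then $N=0$ is $(\Lambda_T,\epsilon)$-separating for $\epsilon=2\sqrt{\Lambda_T\deff/T}$, and we are done.

Otherwise let $\nu=Tr^2/(2\deff)$. Let $R$ be the positive part of $\nu I-V$, with rank $k$. Each eigenvalue of $V$ below $\nu$ contributes more than $2\deff/(2\deff+1)$ to $\deff$. Hence either $k=0$, or $\deff>1/2$ and $k<\deff+\frac12\le2\deff$.

Put $\epsilon^2=32\Lambda_T\deff/T$. Since $\|x_a\|_2\le2r$, we have $4\Lambda_Tx_ax_a^\top\preceq\epsilon^2\nu I\preceq\epsilon^2(2V+R)$. Lemma~\ref{lem:repair} with $N^0=0$ gives a $(\Lambda_T,\epsilon)$-separating $N$ with
\[
\ip{N,\Delta+\epsilon}\le8k\Lambda_T/\epsilon\le T\epsilon/2 .
\]
If $k=0$ then $N=0$. Otherwise $|N|\le T/2\le\deff T$. Substituting into $\Phi_T$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:short}.}\label{app:short}

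Write $q=\Delta+\epsilon$.

(i) Let $\mu=\ip{a^*,\theta}$, which is positive, and let $F=(a^*)^\perp$. For $u\in F$ we have $\ip{x_a,u}=\ip{a,u}$. Since the arms span, \eqref{eq:sep} shows that $V_N$ is positive definite on $F$. Take a $V_N$-orthonormal basis $(u_i)$ of $F$ and set $\ell_b=N_b\sum_i\ip{b,u_i}^2$. Then $\sum_b\ell_b=d-1$, and $\ell_b\le N_bq_b^2/\Lambda$ by \eqref{eq:bessel}. This proves the last claim and shows that $W>0$.

Obtain $N^0$ from $N$ by deleting the arms with $q_b\le\rho\Lambda/W$, and let $m=|N^0|$. Then $m\le\min\{|N|,W^2/(\rho\Lambda)\}$. The $\ell_b$ of the deleted arms sum to at most $\rho$, so $V_{N^0}\succeq(1-\rho)V_N$ on $F$. The $\ell_b$ of the other arms sum to at least $1-\rho$. Since $q_b\le\mu+\epsilon$, this gives
\begin{equation}\label{eq:m}
m(\mu+\epsilon)^2\ge(1-\rho)\Lambda .
\end{equation}
Given $u\in\mathbb R^d$, let $t=\ip{a^*,u}$ and $u'=u-t\theta/\mu\in F$. All means lie in $[0,\mu]$, so
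\[
\|u'\|_{V_{N^0}}\le\|u\|_{V_{N^0}}+|t|\sqrt m,\qquad
|\ip{x_a,u-u'}|=\frac{|t|\Delta_a}\mu\le\frac{|t|\,q_a}{\mu+\epsilon}.
\]
Applying \eqref{eq:sep} to $u'$ and then using \eqref{eq:m},
\[
\sqrt{(1-\rho)\Lambda}\;|\ip{x_a,u}|\le q_a\big(\|u\|_{V_{N^0}}+2|t|\sqrt m\big)\le q_a\sqrt{1+\rho}\,\Big(\|u\|^2_{V_{N^0}}+\frac{4m}\rho t^2\Big)^{1/2}.
\]
Thus $N'=N^0+(4m/\rho)\delta_{a^*}$ has the required properties.

(ii) Let $M=V+V_N$. Obtain $N'$ by deleting the set $S$ of arms with $4Wq_b\le\Lambda$. The bound on $|N'|$ is immediate, and $\sum_{b\in S}N_bq_b^2\le\Lambda/4$. By \eqref{eq:sep},
\[
\sum_{b\in S}N_bbb^\top\preceq2|N|a^*a^{*\top}+2\sum_{b\in S}N_bx_bx_b^\top\preceq2V+\tfrac12M .
\]
Hence $M\preceq3V+V_{N'}+M/2$, and so $M\preceq6(V+V_{N'})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}.}\label{app:lower}

Let $M=V+V_N$. By the chain rule, the laws of all offline and online observations satisfy $\mathrm{KL}(\Pp_\theta\|\Pp_{\theta+h})=\|h\|_M^2/2$.

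Let $(\Lambda,\epsilon)$ be the pair in the claim, and suppose that $N$ is not $(\Lambda,\epsilon)$-separating. Take a direction in which \eqref{eq:sep} fails. After rescaling it and choosing its sign, we obtain a vector $h$ and an arm $a\ne a^*$ with
\[
\|h\|_M^2<\Lambda,\qquad\ip{x_a,h}=\Delta_a+\epsilon,\qquad|\ip{x_b,h}|\le\Delta_b+\epsilon\ \text{ for all }b .
\]

(i) Here $\epsilon=0$. Put $\theta'=\theta+2h$. Then $\ip{x_b,\theta'}\in[-3\Delta_b,\Delta_b]$, so $\theta'\in\Theta$. Under $\theta'$ the arm $a^*$ has gap at least $\dmin$. Let $E$ be the event that $a^*$ is pulled at most $T/2$ times. By the Bretagnolle--Huber inequality,
\[
2B\ge\frac{T\dmin}2\big(\Pp_\theta(E)+\Pp_{\theta'}(E^c)\big)\ge\frac{T\dmin}4e^{-2\|h\|_M^2}>\frac{T\dmin}4e^{-2\Lambda}=2B,
\]
which is a contradiction.

(ii) Here $\epsilon\le1/4$. Since $\ip{x_b,\theta\pm h}\in[-2\Delta_b-\epsilon,\epsilon]$, both $\theta+h$ and $\theta-h$ lie in $\Theta$. For every arm $b$,
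\[
\ip{a-b,\theta+h}+\ip{a^*-b,\theta-h}=2\Delta_b+\epsilon\ge\epsilon .
\]
So $\hat R_{\theta+h}+\hat R_{\theta-h}\ge T\epsilon=4u$ for every sequence of pulls. By Markov's inequality, $\Pp_\theta(U<2u)\ge1/2$. Hence, for one choice of $\theta'\in\{\theta\pm h\}$, the event $E=\{\hat R_{\theta'}>U\}$ has $\Pp_\theta(E)\ge1/4$. The algorithm is certified, so $\Pp_{\theta'}(E)\le1/T$. Data processing gives $\|h\|_M^2/2\ge\frac14\log T-\log2=\Lambda/2$, which is a contradiction.

Finally, certification at $\theta$ gives $\ip{N,\Delta}\le\E_\theta U+1=u$, and $\epsilon|N|=4u$. \qed

\subsection{Proof of Corollary~\ref{cor:comp}.}\label{app:comp}

Let $u=\E_\theta U+1$. The claim is trivial if $u>T/16$ or $\theta=0$. Otherwise take $N$ and $\epsilon$ from Theorem~\ref{thm:lower}(ii), applied with Gram matrix $V/\lambda$. Then $\lambda N$ is $(6\Lambda_T,\epsilon)$-separating for $V$. It has length $\lambda T$ and cost $W=\ip{\lambda N,\Delta+\epsilon}\le5\lambda u$. Theorem~\ref{thm:main} gives the first claim.

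In the two special cases apply Lemma~\ref{lem:short} to $\lambda N$, with $\rho=1/2$ in part (i). We obtain a $(\Lambda_T,\epsilon)$-separating $N'$ with $\ip{N',\Delta+\epsilon}\le CW$ and $|N'|\le CW^2/\Lambda_T$. Since $\log K\le\Lambda_T$, we get $\Phi_T(\theta)\le CW+4u+\log K\le C\log(KT)\,u$. \qed

\section{Proof of results in Section~\ref{sec:sharp}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:sharp}.}

Put $y=\eta^2\sqrt{\log T}$, so that $H\ge2^{y-1}$ and $\log T=y^2\eta^{-4}$. For large $C_1$, the hypothesis of (ii) therefore implies
\begin{equation}\label{eq:H}
H\ge\max\{K\log T,\ 4/\dmin\}.
\end{equation}
If $H<K\log T$, the algorithm is \oopd\ and there is nothing more to prove. So assume $H\ge K\log T$. Then $L_0\ge1$, which gives
\[
\eta^{-4}\le\log T\le H\le T^{\eta^4}.
\]
In particular, $\log T$ and $H$ exceed any given constant once $\eta_0$ is small.

\step{Step 1: The first two stages are short.}
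The level of the pilot satisfies $\beta_1\le C\eta^{-2}L_0\le C\sqrt{\log T}$. By Lemma~\ref{lem:step}(i), $v_l\le2K\beta_1/\epsilon_l\le CH^2\le T/H$. So the pilot never returns early.

In Stage 2 we have $n_0\le C\sqrt{\log T}\le\beta_2\le3\log T$, so Lemma~\ref{lem:step} applies. It gives $v\le K\beta_2H\le3H^2$.

By \eqref{eq:round}, a step lasts at most $\frac32(v/p_b+n_0)$ rounds. Stages 1 and 2 therefore last at most $CH^5$ rounds. The pilot is clean except with probability $H^{-5}$, so the expected regret of these pulls off the clean event is at most $C$.

\step{Step 2: Regret of a clean pilot.}
Let $N$ be $(\Lambda,\epsilon)$-separating with $\Lambda\ge2\log T$. We have $64\beta_1L_0/\eta\le C\eta\log T\le\Lambda$, so Lemma~\ref{lem:cost} applies. The pseudo-regret of a clean pilot is at most
\begin{equation}\label{eq:pilot}
C\big(\eta^2\ip{N,\Delta+\epsilon}+\sqrt{|N|}+T\epsilon+\log K\big).
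\end{equation}

\step{Step 3: Regret of the verification.}
Suppose the pilot is clean and Stage 2 is entered. For $a\ne b$, inequality \eqref{eq:acc} and $g_a\ge2/H$ give $\Delta_a\ge1/H$. Hence $b=a^*$ and $\dmin\ge1/H$. Since $H^{-3}\le\eta/H$, we also have
\begin{equation}\label{eq:p}
|p_a-\Delta_a|\le3\eta\Delta_a\qquad\text{for all }a\ne b .
\end{equation}
Let $N$ be $(2(1+20\eta)\log T,0)$-separating. For $\eta\le1/80$,
\[
(1-4\eta)^2(1-3\eta)^2(1-\eta)^2(1+20\eta)\ge(1-16\eta)(1+20\eta)\ge1 .
\]
Together with \eqref{eq:p}, this shows that $N$ is feasible for the program of Stage 2. Hence $v\le(1+3\eta)\ip{N,\Delta}+H^{-3}|N|$. If $|N|\le H^6$, the last term is at most $\sqrt{|N|}$. Otherwise $v\le3H^2\le\sqrt{|N|}$. By \eqref{eq:round} and \eqref{eq:p}, the pseudo-regret of the step is at most
\begin{equation}\label{eq:verify}
\frac{1+\eta}{1-3\eta}\,(v+n_0H^{-3})\le(1+C\eta)\ip{N,\Delta}+C\sqrt{|N|}+C .
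\end{equation}

\step{Step 4: Errors of the test.}
Given the pilot, clean or not, Lemma~\ref{lem:step}(iii) shows that $\ip{b-a,\hat\theta}$ is unbiased and Gaussian, with variance at most $(1-4\eta)^2p_a^2/(2\log T)$.

If $b$ is suboptimal, its comparison with $a^*$ has negative mean and passes with probability at most $1/T$. So committing to $b$ adds at most $1$ to the regret.

If the pilot is clean, \eqref{eq:p} gives $\Delta_a\ge(1-3\eta)p_a$ for $a\ne b$. The test then fails with probability at most $KT^{-\eta^2}\le H^{-5}$.

\step{Step 5: The fallback.}
Give Stage 3 its own reward noise and internal randomness, so that its run of $T$ rounds is defined whether or not it is used. This run does not depend on the results of Stages 1 and 2. By Theorem~\ref{thm:main}, its pseudo-regret exceeds $C\Phi_T(\theta)$ with probability at most $1/T$. It therefore contributes at most
\begin{equation}\label{eq:fall}
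C\,\Phi_T(\theta)\,\Pp(\text{Stage 3 is entered})+1 .
\end{equation}
This bound needs no independence between the stages, so the offline data may be reused.

\step{Step 6: The final bounds.}
For (i), let $N$ be $(\Lambda_T,\epsilon)$-separating. In view of Step 1, \eqref{eq:pilot}, Step 4 and \eqref{eq:fall}, only the verification after a clean pilot remains to be bounded. There $\dmin\ge1/H$. If $\epsilon\le1/H$, then $N$ is $(\Lambda_T/4,0)$-separating and \eqref{eq:verify} applies. If $\epsilon>1/H$, the pseudo-regret of the step is at most $CH^2\le CT\epsilon$.

For (ii), inequalities \eqref{eq:H} and \eqref{eq:acc} show that a clean pilot has $g_a\ge2/H$ for all $a\ne a^*$. Then $b=a^*$ and Stage 2 is entered. By Step 4, Stage 3 is entered with probability at most $2H^{-5}$. The allocation with $2\Lambda_T/\Delta_a^2$ pulls of each $a\ne a^*$ and $2\Lambda_T/\dmin^2$ pulls of $a^*$ is $(\Lambda_T,0)$-separating. It shows that $\Phi_T(\theta)\le CK\Lambda_T/\dmin\le CH^3$, so \eqref{eq:fall} is at most $C$. Adding \eqref{eq:pilot} with $\epsilon=0$, \eqref{eq:verify} and the constants from Steps 1 and 4 completes the proof. \qed

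\subsection{Proof of Corollary~\ref{cor:online}.}

Since $\dmax\le1$, the last claim of Lemma~\ref{lem:short}(i) gives $c(\theta)\ge2(d-1)\ge2$. Fix $\rho\in(0,1/2]$. Take a $(2,0)$-separating allocation of cost at most $(1+\rho)c(\theta)$ and shorten it by Lemma~\ref{lem:short}(i). Because $V=0$, multiplying an allocation by a positive number multiplies its level by the same number. So for every $\Lambda>0$ there is a $(\Lambda,0)$-separating $N$ with
\[
\ip{N,\Delta}\le(1+C\rho)\,c(\theta)\,\Lambda/2,\qquad|N|\le C\rho^{-2}c(\theta)^2\Lambda .
\]
With $\rho=1/2$ and $\Lambda=\Lambda_T$ this gives $\Phi_T(\theta)\le C\,c(\theta)\Lambda_T$. Theorem~\ref{thm:sharp}(i) yields the first bound.

For the second bound, put $\ell=\log\frac K{\eta\dmin}$. If $\log T<C_1\eta^{-4}\ell^2$, the first bound is already at most $C\,c(\theta)\eta^{-8}\ell^4$. Otherwise apply Theorem~\ref{thm:sharp}(ii) to the allocation with $\rho=\eta$ and $\Lambda=2(1+20\eta)\log T$. In this range $\eta^{-1}\sqrt{\log T}$ and $\log K$ are both at most $C\eta\log T$. The regret is therefore at most $(1+C\eta)\,c(\theta)\log T$. \qed

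\end{document}
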